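# When Costly Labels Destroy Learnability: The Regret of Online Classification up to a Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Tucker et al. [2023] convert $O(\sqrt T)$ regret with free observations into $O(c^{1/3}T^{2/3})$ regret with observations that cost $c$, under a uniform regret assumption. We determine when such a rate survives against an environment that reacts to the learner. Our setting is online classification: at most one action is rewarded in each round, and a purchased label reveals which.

For every hypothesis class on countable spaces, we find the minimax regret within a factor $O(\log T)$ when past label requests are public. For $c\ge1$ it is $\min\{T,(cd)^{1/3}T^{2/3}+\sqrt{c\rho T}\}$, where $d$ is the Littlestone dimension and $\rho$ is a new *revocation dimension*. Some classes have $d\le3$ and $\rho=\infty$. They are learnable with free labels and unlearnable at every positive cost. With $k$ possible labels, $\rho$ can grow like $d\log\log k$, and at most logarithmically faster. For fixed $c$ and finite $d$, concealing each request for $T^{2/3}$ rounds restores the $\tilde O(T^{2/3})$ rate.

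## 1 INTRODUCTION

A content moderation system learns the correct decision for an item only by paying someone to review it. Tucker et al. [2023] model this as Bandits with Costly Reward Observations (BwCRO). Their Fixed N algorithm buys an initial batch of labels and then stops. It turns $O(\sqrt T)$ regret into $O(c^{1/3}T^{2/3})$ regret, provided that the base algorithm does no worse once the labels stop.

This suggests that a label cost changes the rate of learning but never what can be learned. In a drifting environment, the natural repair is to buy labels at random times. However, the people who submit content may notice which items were reviewed and respond. The purchased labels then need not represent the others.

We resolve this question for online multiclass classification, with regret measured against the best hypothesis in hindsight. Our contributions are as follows.

- **A characterization for every class.** When requests are public, two dimensions determine the regret within $O(\log T)$, for all costs and horizons. At a fixed cost, every class with at least two hypotheses has regret either $\tilde\Theta(T^{2/3})$ or $\Theta(T)$.
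- **A separation.** One class has regret $O(\sqrt{T\log T})$ with free labels and $\Omega(\min\{c,1\}T)$ with costly, publicly requested labels.
- **The dependence on the number of labels $k$.** Earlier methods put a factor $(\log k)^{1/3}$ on the $T^{2/3}$ term. We show that, up to logarithms in $T$, the worst-case dependence is an additive $\min\{cT,\sqrt{cdT\log\log k}\}$.
- **The value of secrecy.** If requests are disclosed after $D$ rounds, the worst-case regret for fixed $c$ and fixed $d\ge3$ is $\tilde\Theta(T^{2/3}+T/\sqrt D)$.

These results concern information. Our algorithms are not computationally efficient.

## 2 RELATED WORK

**Paying for observations.** Cesa-Bianchi et al. [2005] show that $n$ labels give regret of order $T\sqrt{(\log M)/n}$ against $M$ experts. The last stage of our algorithm is a version of their forecaster. Seldin et al. [2014], Krueger et al. [2016] and Tucker et al. [2023] study observation costs in bandits. Foster et al. [2022] treat general adversarial decision problems, with upper bounds that depend on the logarithm of the number of decisions.

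**Multiclass online learning.** The Littlestone dimension is the optimal mistake bound [Littlestone, 1988, Daniely et al., 2015]. Following Ben-David et al. [2009], Daniely et al. cover a class with about $(Tk)^d$ experts. Combined with the forecaster above, this gives a leading term of $(cd\log(kT))^{1/3}T^{2/3}$.

The closest result is that of Hanneke et al. [2023], who obtain $\tilde O(\sqrt{dT})$ regret with free labels even when $k=\infty$. Their experts read the true labels, so they cannot be run when most labels are unseen. We show that this obstacle is real and measure it.

**Ideas that we borrow.** Our rank argument follows the Littlestone-style covering used for adversarial sampling by Alon et al. [2021]. Reducing a large label set to short lists is central to the PAC results of Brukhim et al. [2022]. Our hard class combines labels that name their hypothesis [Daniely et al., 2015] with replicated secret sharing [Ito et al., 1987]. Its use of subtrees resembles revocation in broadcast encryption [Naor et al., 2001].

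## 3 CLASSIFICATION WITH COSTLY REWARD OBSERVATIONS

### 3.1 SETTING

Let the context set $\mathcal X$ and label set $\mathcal Y$ be countable, and let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ have at least two elements. Fix a horizon $T\ge2$, a cost $c>0$ and an integer delay $1\le D\le T$, all known to the learner. Round $t$ proceeds as follows.

1. The environment chooses $x_t\in\mathcal X$ and $y_t\in\mathcal Y\cup\{\bot\}$. The blank label $\bot$ means that no action is rewarded.
2. The learner sees $x_t$, then chooses an action $a_t\in\mathcal Y$ and a request $q_t\in\{0,1\}$, possibly at random.
3. If $q_t=1$, the learner pays $c$ and sees $y_t$. Otherwise it sees nothing.

In step 1, the environment knows all earlier actions and the requests $q_s$ for $s\le t-D$. Thus requests are *public* when $D=1$ and never disclosed when $D=T$. Define

$$\mathrm{Regret}_T=\max_{h\in\mathcal H}\sum_{t=1}^T\mathbb 1\{h(x_t)=y_t\}-\sum_{t=1}^T\mathbb 1\{a_t=y_t\}+c\sum_{t=1}^Tq_t,$$

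and let $R_T$ be its minimax expected value. Throughout, $C$ denotes a universal constant that may change between occurrences.

This is a special case of contextual BwCRO with adaptively chosen real rewards. Fix an injection $\iota:\mathcal Y\cup\{\bot\}\to[0,1)$ and give action $a$ the reward $(\mathbb 1\{a=y_t\}+\iota(y_t))/2$. Observing that reward is equivalent to observing $y_t$. The resulting regret at cost $c$ is half of ours at cost $2c$.

### 3.2 THE REVOCATION DIMENSION

A set of examples is *realizable* if some $h\in\mathcal H$ agrees with all of them. A *Littlestone tree* is a complete binary tree with a context at each internal node and distinct labels on its two outgoing edges, such that every path is realizable. The Littlestone dimension $d$ is the supremum of the depths of these trees.

When $d<\infty$, there is a deterministic predictor $A(S,x)$ that makes at most $d$ mistakes on any realizable sequence, where $S$ is the sequence of earlier examples [Daniely et al., 2015]. We extend $A$ arbitrarily to unrealizable $S$.

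We now allow the environment to abandon any example whose label the learner has seen. Write $u\preceq v$ when the binary string $u$ is a prefix of $v$.

**Definition 3.1** (Revocation Dimension). A *revocation tree* of depth $m$ assigns an example $(x_v,y_v)\in\mathcal X\times\mathcal Y$ to every $v\in\{0,1\}^{<m}$, so that

$$\{(x_v,y_v):v0\preceq w\}\text{ is realizable for every }w\in\{0,1\}^m.$$

The *view* at $v$ consists of the string $v$, the contexts $x_u$ for $u\preceq v$, and the labels $y_u$ for $u1\preceq v$. A *guesser* is a map from possible views to $\mathcal Y$. A tree *evades* a guesser if the guess differs from $y_v$ at every node $v$.

The *revocation dimension* $\rho$ is the supremum of the $m$ for which every guesser is evaded by some revocation tree of depth $m$.

On a 0-edge the label stays hidden and constrains the hypothesis. On a 1-edge it is revealed and the constraint is revoked.

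We always have $d\le\rho$. Given a guesser, descend a Littlestone tree, choose at each node an edge label that differs from the guess, and continue along that edge in both subtrees.

Finite $\rho$ does not require uniform convergence. For finite $F\subset\mathbb N$, let $h_F(x)=F$ if $x\in F$ and $h_F(x)=*$ otherwise. The reward functions of this class shatter every finite set of examples $(x,*)$. Now guess $*$ until a set $F$ is revealed, and follow $h_F$ afterward. An evading tree must carry the same set $F$ at the root and at node $0$, so the guess at node $01$ is correct. Hence $\rho\le2$.

Our bounds use the function

$$\Phi(m)=\min\Big\{T,\ \sqrt{dT}+(cd)^{1/3}T^{2/3}+\min\{cT,\sqrt{cmT}\}\Big\}.$$

### 3.3 THE SHRINKING LISTS ALGORITHM

The algorithm starts with enormous lists of candidate labels and repeatedly reduces their size to its square root.

Suppose that before acting in round $t$ the learner can compute a list $L_t\subseteq\mathcal Y$ of size at most $K$. An *expert for these lists* is a set $I$ of at most $d$ rounds, together with a position in $[K]$ for each round in $I$. In round $t$ it predicts $A(S,x_t)$. Here $S$ pairs each $x_s$, for $s\in I$ with $s<t$, with the label at the chosen position of $L_s$. Unused positions hold a default label. There are at most $(TK+1)^d$ experts.

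**Algorithm 1** (Shrinking Lists). The inputs are a rate $p\in(0,1]$, a step size $\kappa>0$ and initial lists $L_t^0$ of size at most $K_0=2^{2^j}$.

Put $K_{i+1}=\sqrt{K_i}$, and let $i^*\le j$ be the first $i$ with $K_i<T^4$. Stage $i\le i^*$ holds the experts for the lists $L^i$, each with initial weight 1. In round $t$:

1. For each $i<i^*$, let $L_t^{i+1}$ contain the labels predicted by at least a $K_i^{-1/2}$ fraction of the weight at stage $i$.
2. Draw a stage-$i^*$ expert in proportion to its weight and play its prediction.
3. Draw a fresh coin $b_t\sim\mathrm{Bernoulli}(p)$. If $b_t=1$, buy $y_t$ and update:
   - At each stage $i<i^*$ with $y_t\notin L_t^{i+1}$, multiply the weight of every correct expert by $K_i^{1/4}$.
   - At stage $i^*$, multiply the weight of every correct expert by $e^\kappa$.

Different initial lists give the following guarantees.

**Theorem 1** (Regret Rate for Shrinking Lists). *For every class and delay, $R_T\le C\log T\cdot\Phi(\rho)$. If $|\mathcal Y|=k<\infty$, then also $R_T\le C\log T\cdot\Phi(d\lambda)$, where $\lambda=1+\lceil\log_2\log_2k\rceil$.*

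**Theorem 2** (Regret Rate with Delayed Disclosure). *For every class and delay, $R_T\le C\log T\cdot\Phi(dT/D)$.*

Theorem 2 holds even though actions are visible at once. The learner must therefore avoid leaking its requests through its actions.

### 3.4 LOWER BOUND

**Theorem 3** (Regret Lower Bound). *For every class and delay, $R_T\ge\Phi(\min\{\rho,T/D\})/C$.*

The function $\Phi(m)$ is constant for $m\ge T$. So for public requests, Theorems 1 and 3 give the characterization

$$\frac{\Phi(\rho)}{C}\le R_T\le C\log T\cdot\Phi(\rho).$$

For a fixed class and cost, the regret with public requests is therefore $\tilde\Theta(T^{2/3})$ if $\rho<\infty$ and $\Theta(T)$ otherwise.

### 3.5 SEPARATING FREE AND COSTLY LABELS

**Theorem 4** (Comparison of Dimensions).

*(a) There is a class with $d\le3$ and $\rho=\infty$.*

*(b) For all integers $s,m\ge1$, there is a class with at most $2^{4^m}$ labels, $d\le3s$ and $\rho\ge sm$.*

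*(c) Every class with $k<\infty$ labels has $\rho\le Cd\lambda\log(2d\lambda)$, with $\lambda$ as in Theorem 1.*

The class in (a) has regret $O(\sqrt{T\log T})$ with free labels. With public requests, its regret is $\Omega(\min\{c,1\}T)$. Hence no conversion from free to costly observations preserves sublinear regret in every adaptive bandit problem. This is consistent with the theorem of Tucker et al. [2023], and shows that some assumption beyond low regret is needed.

For the same class and fixed $c$, Theorems 2 and 3 give $R_T=\tilde\Theta(T^{2/3}+T/\sqrt D)$. Up to logarithms, a delay of $T^{2/3}$ is thus necessary and sufficient for the usual rate.

## 4 CONCLUSION

With public requests, the revocation dimension decides whether a classification problem remains learnable when labels have a cost. Every problem that remains learnable admits the $\tilde O(T^{2/3})$ rate.

A factor $\log T$ separates our bounds, and for general delays there is a further gap of at most $\sqrt d$. We have not characterized general loss functions, or feedback that reveals only whether the action was correct.

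## A APPENDIX

### A.1 PROOF OF THEOREM 3

*Proof.* We use one environment for the terms involving $d$ and another for the term involving $\rho$. Unused rounds have a fixed context and a blank label.

**The Littlestone terms.** This part is a standard two-point argument. Let $m=\min\{d,T\}$ and $\ell=\lfloor T/m\rfloor$. Draw a uniform path in a Littlestone tree of depth $m$, and show each context on it for $\ell$ rounds. In each round, independently use the path's label with probability $(1+\epsilon)/2$ and the other edge label otherwise, where $\epsilon\le1/2$.

Compare the learner with a hypothesis that realizes the path. Any action other than the path's label loses at least $\epsilon$ in expectation.

Condition on the history before a block, and let $n$ be the expected number of requests in the block. Each purchased label contributes at most $4\epsilon^2$ to the KL divergence between the two continuations. So the divergence is at most $4\epsilon^2n$ in one of the two directions.

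If $n\le1/(8\epsilon^2)$, Pinsker's inequality bounds the total variation by $1/2$. Each action then differs from the path's label with probability at least $1/4$, and the block contributes at least $\epsilon\ell/4$. Otherwise its labels cost at least $c/(8\epsilon^2)$.

For $\epsilon=(8\ell)^{-1/2}$, the first case always holds. For $\epsilon=\min\{1/2,(c/\ell)^{1/3}\}$, both cases contribute at least $\epsilon\ell/8$. Summing over blocks and taking the better choice gives

$$R_T\ge\frac1C\min\{T,\sqrt{dT}+(cd)^{1/3}T^{2/3}\}.\tag{1}$$

**An environment from a revocation tree.** Now set

$$m=\min\{\rho,\lceil T/(2D)\rceil\},\qquad \ell=\big\lfloor\lceil T/2\rceil/m\big\rfloor,\qquad \alpha=\min\{1,\ c/2,\ \sqrt{c/(4\ell)}\}.$$

Given a revocation tree of depth $m$, start at its root. At node $v$, run an epoch of $\ell$ rounds with context $x_v$. Each label is independently $y_v$ with probability $\alpha$ and blank otherwise.

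Call the epoch *exposed* if the learner buys a nonblank label in it. Move to $v1$ after an exposed epoch and to $v0$ otherwise. Insert $D-1$ unused rounds between epochs, so that the environment knows which move to make. All epochs fit, because $(m-1)D<T/2$ and $m\ell\le\lceil T/2\rceil$.

By Definition 3.1, some hypothesis is correct on every nonblank round of every unexposed epoch.

**Which tree defeats the learner?** Fix a learner and condition on reaching $v$. Call a round of this epoch *early* if no nonblank label was bought in an earlier round of the epoch. Let $f_v(y)$ be the expected number of early rounds in which the learner plays $y$.

The function $f_v$ depends on the tree only through the view at $v$. Indeed, before an early action the learner has seen only the contexts on the path, some blanks, and the labels $y_u$ with $u1\preceq v$. The chance that a purchased label is blank does not depend on the tree.

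We can therefore define a guesser that outputs a maximizer of $f_v$, and an arbitrary label on views reached with probability zero. Since $m\le\rho$, some tree of depth $m$ evades it. Use that tree. As $\sum_yf_v(y)\le\ell$, every reachable node satisfies $f_v(y_v)\le\ell/2$.

**Expected regret in one epoch.** Conditional on reaching $v$, let $n$ be the expected number of requests in the epoch and $P$ the probability of exposure. Each request is independent of whether the current label is blank, so $P\le\alpha n$.

The learner's expected reward is at most $\alpha\ell/2$ in early rounds and at most $P\alpha\ell$ afterward.

Now condition on the learner's observations up to exposure. Exactly one purchased label is nonblank, and every unseen label is still nonblank with probability $\alpha$. So an exposed epoch has at most $1+\alpha\ell$ nonblank rounds in expectation. The hypothesis above therefore earns at least $\alpha\ell-P(1+\alpha\ell)$ in expectation.

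The epoch's expected contribution to regret is thus at least

$$\frac{\alpha\ell}{2}-\alpha n(1+2\alpha\ell)+cn\ \ge\ \frac{\alpha\ell}{2},\qquad\text{since }\alpha+2\alpha^2\ell\le c.$$

**Conclusion.** We have $T/4\le m\ell\le T$, so summing over epochs gives

$$R_T\ge\frac1{16}\min\{T,\ cT,\ \sqrt{cmT}\}.$$

Since $m\ge\frac12\min\{\rho,T/D\}$, this and (1) prove the theorem. □

### A.2 PROOF OF THEOREM 1

Buying nothing gives $R_T\le T$, so assume $d\le T$. We first prove two lemmas.

**Lemma 1** (Sampling Bound). *Let $(\xi^e_t)_{t\le T}$, for $e\in[M]$, be $\{0,1\}$-valued sequences with each $\xi_t^e$ determined before $b_t$ is drawn. For any $\kappa>0$ and any index $\hat e$ chosen in hindsight,*

$$p(1-e^{-\kappa})\,\mathbb E\sum_t\xi_t^{\hat e}\le\log M+\kappa\,\mathbb E\sum_tb_t\xi_t^{\hat e}.$$

*Proof.* Let $Z_e=\sum_t\xi_t^e\,[p(1-e^{-\kappa})-\kappa b_t]$. Since $\mathbb E\exp(-\kappa b_t)=1-p(1-e^{-\kappa})$, successive conditioning gives $\mathbb E\exp(Z_e)\le1$. By Jensen's inequality, $\mathbb E\max_eZ_e\le\log M$. □

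For $I\subseteq[T]$, the *$I$-predictor* outputs $A(S,x_t)$, where $S$ lists the true nonblank examples from the rounds of $I$ before $t$. We use the following fact.

$(\star)$ If some hypothesis is correct on a set $G$ of rounds, then there is $I\subseteq G$ with $|I|\le d$ whose predictor is correct on $G\setminus I$.

To see this, scan $G$ and add a round to $I$ whenever the current predictor errs on it. The added examples form a realizable sequence on which $A$ is always wrong, so there are at most $d$.

There are at most $(T+1)^d$ sets $I$ with $|I|\le d$. If $y_s\in L_s$ for all $s$ in such a set, then the $I$-predictor coincides with an expert for the lists $L$.

Measure the quality of a sequence of lists by

$$\mathrm{miss}(L)=\mathbb E\max_{h\in\mathcal H}\big|\{t:h(x_t)=y_t\notin L_t\}\big|.$$

**Lemma 2** (From Lists to Regret). *For a suitable $\kappa$, the expected regret of Algorithm 1, excluding label costs, is at most*

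$$\mathrm{miss}(L^0)+C\sqrt{\frac{dT\log T}{p}}+\frac{C(j+1)d\log T}{p}.$$

*Proof.* We bound the loss from each shrinking stage, then the regret of the last stage.

**Shrinking.** Fix $i<i^*$ and write $K=K_i\ge T^4$. Step 1 ensures $|L_t^{i+1}|\le\sqrt K$.

An update multiplies less than a $K^{-1/2}$ fraction of the weight by $K^{1/4}$. The total weight therefore never exceeds

$$(TK+1)^d(1+K^{-1/4})^T\le K^{3d/2+1/2}.$$

It follows that no expert has its weight multiplied more than $6d+2$ times.

For $|I|\le d$, let $\xi_t^I$ indicate that the $I$-predictor is correct in round $t$ and $y_t\notin L_t^{i+1}$. Take $h$ attaining the maximum in $\mathrm{miss}(L^{i+1})$. Apply $(\star)$ to $G=\{t:h(x_t)=y_t\in L_t^i\}$ to obtain a set $\hat I$.

The $\hat I$-predictor coincides with a stage-$i$ expert, so $\sum_tb_t\xi_t^{\hat I}\le6d+2$. Every round of $G$ with $y_t\notin L_t^{i+1}$ either lies in $\hat I$ or has $\xi_t^{\hat I}=1$. Lemma 1 with parameter 1 gives

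$$\mathrm{miss}(L^{i+1})\le\mathrm{miss}(L^i)+d+\frac2p\big(d\log(T+1)+6d+2\big).\tag{2}$$

Note that Lemma 1 was applied only to the sets $I$, so $K$ does not appear in (2).

**The last stage.** This stage has at most $M=(T^5+1)^d$ experts. Let $g_t(e)$ be the reward of expert $e$, and let $\bar g_t$ be the weighted average reward. Comparing the total weight with the weight of one expert gives

$$\kappa\sum_tb_tg_t(e)\le\log M+(e^\kappa-1)\sum_tb_t\bar g_t.$$

Let $W^*$ be the expected reward of the best expert in hindsight, and $W$ that of the learner. By Lemma 1,

$$p(1-e^{-\kappa})W^*\le2\log M+p(e^\kappa-1)W.$$

Dividing by $p(e^\kappa-1)$ yields $W^*-W\le\kappa T+2\log M/(p\kappa)$. The best $\kappa$ makes this $2\sqrt{2T\log M/p}$.

**Conclusion.** By $(\star)$, the expected reward of the best hypothesis is at most $W^*+d+\mathrm{miss}(L^{i^*})$. Apply (2) at most $j$ times. □

*Proof of Theorem 1.* Suppose first that $\rho<\infty$. Fix a guesser that no revocation tree of depth $\rho+1$ evades.

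**Initial lists.** In round $t$, choose any subsequence of earlier rounds and mark each chosen round 0 or 1. The mark 1 is allowed only if that round's label was bought. The marks, the chosen contexts followed by $x_t$, and the labels marked 1 form a view.

Let $L_t^0$ contain the guesses on all such views. Then $|L_t^0|\le3^T$, so we can take $j=O(\log T)$.

**A rank for the interaction.** Fix all randomness except the coins $b_t$. Each string $u\in\{0,1\}^{<T}$ of coins then determines the next example $(x_u,y_u)$ and the next list $L_u^0$. Call $u$ *missed* if $y_u\in\mathcal Y\setminus L_u^0$.

For $V\subseteq\mathcal H$, write $V[u]=\{h\in V:h(x_u)=y_u\}$. Put $r(w,\emptyset)=-1$. For nonempty $V$ and $w\in\{0,1\}^{\le T}$, define recursively

$$r(w,V)=\max_{\text{missed }u\succeq w}\Big(1+\min\Big\{r(u1,V),\ \max_{\beta\in\{0,1\}}r(u\beta,V[u])\Big\}\Big),$$

where an empty maximum is 0. For nonempty $V$, the rank is nonnegative and cannot increase when $w$ is extended.

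We claim that the rank of $\mathcal H$ at the empty string is at most $\rho$. Otherwise, unfold the recursion for $\rho+1$ levels. Place the example of a maximizing $u$ at the root. Build the 1-subtree from $(u1,V)$, and the 0-subtree from a maximizing $(u\beta,V[u])$.

Every leaf retains a hypothesis consistent with the examples at its 0-edges, so the result is a revocation tree. Each 1-edge corresponds to a purchased label, so the view at each node is among those used to form that node's list. Every node is missed, so the tree evades the guesser. This contradiction proves the claim.

**How many correct rounds do the lists miss?** Write $u_t=(b_1,\dots,b_{t-1})$. If $u_t$ is missed and $V$ is nonempty, taking $u=u_t$ in the recursion shows that at least one of the following holds:

- (i) $r(u_t\beta,V[u_t])<r(u_t,V)$ for both values of $\beta$.
- (ii) $r(u_t1,V)<r(u_t,V)$.

For $I\subseteq[T]$, let $V_t^I$ contain the hypotheses that are correct on all rounds of $I$ before $t$. Let $\xi_t^I$ indicate that $t\notin I$ and (ii) holds for $V_t^I$. This is determined before $b_t$ is drawn.

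Take the hypothesis $h$ with the most missed correct rounds. Scan those rounds in order, adding $t$ to $\hat I$ whenever (i) holds for $V_t^{\hat I}$. Every scanned round either lies in $\hat I$ or has $\xi_t^{\hat I}=1$.

The rank $r(u_t,V_t^{\hat I})$ starts at most at $\rho$ and never increases. It stays nonnegative because $h\in V_t^{\hat I}$. It drops whenever $t\in\hat I$ or $b_t\xi_t^{\hat I}=1$. Hence $|\hat I|\le\rho$ and $\sum_tb_t\xi_t^{\hat I}\le\rho$.

Applying Lemma 1 to the at most $(T+1)^\rho$ sets of size at most $\rho$ gives

$$\mathrm{miss}(L^0)\le\rho+\frac2p\big(\rho\log(T+1)+\rho\big).$$

**Choosing the rate.** The labels cost $cpT$ in expectation. With $m=\rho$, Lemma 2 now gives, for every $p\in(0,1]$,

$$R_T\le C\log T\cdot\Big(cpT+\sqrt{dT/p}+m/p\Big).\tag{3}$$

Here we absorbed the term $d\log^2T/p$. It is at most $\log T\sqrt{dT/p}$ unless the latter exceeds $T$, in which case (3) is trivial.

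Let $p_0=\max\{(d/(c^2T))^{1/3},\sqrt{m/(cT)}\}$. If $p_0\le1$, then $\sqrt{cmT}\le cT$. Taking $p=p_0$ in (3), and using $R_T\le T$, gives $R_T\le C\log T\cdot\Phi(m)$.

If $p_0>1$, which includes the case $m=\infty$, then

$$cT\le(cd)^{1/3}T^{2/3}+\min\{cT,\sqrt{cmT}\}.$$

In this case buy every label and run the last stage directly on the $I$-predictors, as in Hanneke et al. [2023]. By $(\star)$ and the last-stage bound with $p=1$, the regret is at most $cT+C\sqrt{dT\log T}$. This again suffices.

**Conclusion.** We have proved the first bound. For the second, take $L_t^0=\mathcal Y$. Then $\mathrm{miss}(L^0)=0$ and $j+1=\lambda$, so (3) holds with $m=d\lambda$. □

### A.3 PROOF OF THEOREM 2

*Proof.* Again assume $d\le T$. The idea is to buy extra labels and leave them unused for a while, so that the environment cannot react to them. We build the initial lists from these labels.

**Concealed samples.** Let $J=\lfloor\log_2D\rfloor$. For each level $i=0,\dots,J$, split the rounds into consecutive blocks of length $2^i$, truncating the last one.

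Each level independently samples every round with probability $p$, and the learner buys the sampled labels. The sample $S_Q$ of a block $Q$ is *released* when $Q$ ends. The initial lists will use only released samples, and Algorithm 1 keeps its own independent coins. The expected label cost is at most $(J+2)cpT$.

Actions within $Q$ do not depend on $S_Q$. Since $|Q|\le D$, no request made in $Q$ is disclosed during $Q$. Hence $S_Q$ is independent of the examples through the end of $Q$, jointly with the samples released before $Q$.

**Initial lists.** Say that a set $B$ of rounds *implies* a nonblank round $t$ if either $t\in B$, or $y_t=A(S,x_t)$ for some sequence $S$ of at most $d$ nonblank examples from $B$.

Let $B_t$ be obtained from the rounds released before $t$ by repeatedly adding implied rounds earlier than $t$. These sets increase with $t$.

The learner cannot identify $B_t$, but it can enumerate *derivations*. A derivation starts with the released labels and takes at most $T$ steps. Each step chooses an unlabeled round $s\le t$ and a sequence of at most $d$ rounds carrying nonblank labels. It then labels $s$ with the resulting prediction of $A$.

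Let $L_t^0$ contain every label that some derivation assigns to round $t$. There are at most $(T+1)^{(d+1)T}$ derivations, so again $j=O(\log T)$. If $B_t$ implies $t$, then $y_t\in L_t^0$.

**Hard rounds.** Put $p'=p/\lceil3\log_2T\rceil$, which is less than $1/2$. For a block $Q$, write $B_Q=B_{\min Q}$. Let $S'$ be a fresh sample of $Q$ at rate $p'$. Call a nonblank round $t\in Q$ *hard in $Q$* if $B_Q\cup S'$ implies $t$ with probability less than $1/2$ over $S'$.

By the independence above, $S_Q$ conditionally dominates a union of $\lceil3\log_2T\rceil$ independent copies of $S'$. So a nonblank round that is not hard in $Q$ is implied by $B_Q\cup S_Q$, except with probability $T^{-3}$.

There are at most $T^2$ pairs of a round and a level. With probability at least $1-1/T$, therefore, every nonblank round that is not hard in its block $Q$ belongs to $B_{\max Q+1}$, at every level. Assume this event.

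Any set $G$ of rounds that are hard in $Q$ contains a sequence of length at least $p'|G|/2$ in which no term is implied by $B_Q$ together with its predecessors. To find one, keep each $t\in G\cap S'$ that is not implied by $B_Q\cup(S'\cap[1,t-1])$. Each $t\in G$ is kept with probability at least $p'/2$, so some outcome of $S'$ gives a long enough sequence.

**How many correct rounds do the lists miss?** Fix any $h$. Consider a sequence of its correct rounds in which no term is implied by its predecessors. This sequence has length at most $d$, since otherwise $A$ would err on each of its first $d+1$ examples.

Every round with $h(x_t)=y_t\notin L_t^0$ is hard in its level-0 block, because $p'<1/2$. Assign it to the highest-level block in which it is hard. Let $G_Q$ be the set of rounds assigned to $Q$.

At level $J$, the two facts above give $|G_Q|\le2d/p'$. There are at most $2T/D+1$ blocks at this level.

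At a lower level, the rounds of $G_Q$ are not hard in the parent of $Q$. So they belong to $B_t$ once the parent ends. Consider all blocks at this level that are first children. Each $G_Q$ is contained in $B_{Q'}$ for every later first child $Q'$. Their sequences can therefore be concatenated, and still no term is implied by its predecessors. Thus $\sum_Q|G_Q|\le2d/p'$ over first children. The same holds for second children.

**Conclusion.** The failure event contributes at most 1 in expectation, so

$$\mathrm{miss}(L^0)\le1+\frac{2d}{p'}\Big(2J+\frac{2T}{D}+1\Big)\le\frac{Cd\log T}{p}\Big(\log T+\frac TD\Big).$$

Lemma 2 and the label cost now give (3) with $m=dT/D$. Choose $p$ as in Section A.2. □

### A.4 PROOF OF THEOREM 4

*Proof.* Each label will reveal a secret everywhere except on one subtree. When that label is bought, the environment moves into the missing subtree.

**The class.** Fix $m$, and take the contexts to be the strings $v\in\{0,1\}^{<m}$. A *secret* is a function $\sigma$ from these strings to $[2^m]$. Let $e_v(\sigma)$ be its restriction to the strings that do not begin with $v1$.

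For each secret $\sigma$ and each $w\in\{0,1\}^m$, define

$$h_{\sigma,w}(v)=\begin{cases}e_v(\sigma)&\text{if }v0\preceq w,\\ \text{the name }(\sigma,w)&\text{otherwise.}\end{cases}$$

Call this class $\mathcal H_m$. It uses at most $2^{m+1+m2^m}\le2^{4^m}$ labels.

**Littlestone dimension.** Consider a sequence labeled by $h_{\sigma,w}$. A predictor need not err on a repeated context, or after it has seen the name.

If $v\ne v'$ and both $v0$ and $v'0$ are prefixes of $w$, then the subtrees at $v1$ and $v'1$ are disjoint. So $e_v(\sigma)$ and $e_{v'}(\sigma)$ together determine $\sigma$.

After at most two mistakes, the predictor therefore knows $\sigma$ and can predict $e_v(\sigma)$ on each new context $v$. Its next mistake reveals the name. It makes at most three mistakes, so $d\le3$.

**Revocation dimension.** For any $\sigma$, the examples $(v,e_v(\sigma))$ form a revocation tree of depth $m$, as witnessed by the hypotheses $h_{\sigma,w}$.

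Fix a guesser and draw $\sigma$ uniformly. The view at $v$ contains only labels $e_u(\sigma)$ with $u1\preceq v$, and each of these omits $\sigma(v)$. The label $e_v(\sigma)$ includes $\sigma(v)$. So the guess at $v$ is correct with probability at most $2^{-m}$.

There are $2^m-1$ nodes, so some $\sigma$ gives an evading tree. Hence $\rho\ge m$.

**Part (a).** Take the union of all the $\mathcal H_m$, on disjoint contexts and labels. Each hypothesis outputs its name on the contexts of the other classes. Any label identifies $m$, so the same predictor makes at most three mistakes. The revocation dimension is infinite.

**Part (b).** Take $s$ copies of $\mathcal H_m$ on disjoint contexts with a common label set, and let a hypothesis choose one member of each copy. Predicting separately on each copy gives $d\le3s$.

Given a guesser, build an evading tree from the first copy. At each leaf, fixing the view so far induces a guesser for the second copy. Attach a tree that evades it, and repeat. The result is an evading revocation tree of depth $sm$.

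**Part (c).** Assume $d<\infty$, and take $c=D=1$ and any integer $T$ with $\max\{2,d\}\le T\le\rho$. If no such $T$ exists, the claim is immediate.

Theorem 3 gives $R_T\ge T/C_0$ for a universal $C_0\ge1$. Lemma 2 with $L_t^0=\mathcal Y$ and $p=1/(2C_0)$ gives

$$R_T\le\frac{T}{2C_0}+C\sqrt{dT\log T}+Cd\lambda\log T.$$

Together these imply $T\le Cd\lambda\log T$, and so $T\le Cd\lambda\log(2d\lambda)$. This holds for every such $T$, which bounds $\rho$. □
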